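# METRIC SUBREGULARITY FOR CONVEX MULTIFUNCTIONS WITH NONCOMPLETE SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that a convex multifunction between normed spaces is metrically subregular at a solution if it satisfies the strong basic constraint qualification (strong BCQ) uniformly near that solution and its solution set is complete. We replace completeness by a geometric condition on the solution set which is necessary and sufficient for their estimate to hold for all convex multifunctions with that solution set. We also extend the estimate from the ball of half the radius to the whole ball on which the strong BCQ is assumed. This costs an explicit factor smaller than 2, which is optimal in the class of all normed spaces. Finally, we show that every closed convex set that is not complete contains the solution set of a Lipschitz convex inequality which satisfies the strong BCQ with constant 1 at every solution and has a local error bound at none.

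**Mathematics Subject Classification.** 90C31, 90C25, 49J52, 46B20.

*Keywords and phrases.* Metric subregularity, strong BCQ, normal cone, coderivative, completeness, support point.

## 1. INTRODUCTION

Let $X,Y$ be real normed spaces, let $F:X\to2^Y$ have a convex graph, not necessarily closed, and let $b\in Y$. The generalized equation

$$b\in F(x) \tag{GE}$$

is *metrically subregular* at a solution $a$ with coefficient $\tau>0$ if

$$d(x,F^{-1}(b))\le\tau\, d(b,F(x))\quad\text{for all } x \text{ in a neighborhood of } a. \tag{1.1}$$

One would like to recognize (1.1) from first-order information at the solutions alone. For a convex set $A\subset F^{-1}(b)$ and $U\subset A$, we say that $F$ satisfies the *$\tau$-strong BCQ for $A$ on $U$* if

$$N(A,u)\cap B_{X^*}\subset\tau D^*F(u,b)(B_{Y^*})\qquad\forall u\in U. \tag{1.2}$$

The notation is recalled in Section 2. Normal cone conditions for error bounds of convex inequalities were studied by Lewis and Pang [9] and Li [10] in $\mathbb R^n$, by Burke and Deng [4] in Hilbert spaces, and by Zheng and Ng [15] and Hu [7] in Banach spaces. Closed convex multifunctions between Banach spaces were treated in [16]. For normed spaces, Zheng and Ng obtained the following result ([17], Thms. 3.2 and 3.3).

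**Theorem 1.1.** *Let $F$ be convex, $a\in F^{-1}(b)$ and $\tau,\delta>0$.*

(i) *If the inequality in (1.1) holds on $B(a,\delta)$, then (1.2) holds with $A=F^{-1}(b)$ and $U=A\cap B(a,\delta)$.*

(ii) *If $A$ is a complete convex subset of $F^{-1}(b)$ containing $a$, and (1.2) holds with $U=A\cap B(a,\delta)$, then $d(x,A)\le\tau d(b,F(x))$ for all $x\in B(a,\delta/2)$.*

They also showed that completeness can be omitted when $A$ is locally a cone with vertex $a$ ([17], Thm. 3.5). Later criteria of this type, such as the primal formulas of Huang and Wei [8] and the convex-composite results of Wei, Théra and Yao [13], are set in Banach spaces. The global criteria of Boţ and Csetnek [2] need no completeness, but they use conjugate functions instead of first-order data at the solutions.

Some hypothesis on $A$ is needed in Theorem 1.1(ii), even when $A$ is closed. This follows from a theorem of Fonf [5], which answered questions of Klee and of Borwein and Tingley [1].

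**Theorem 1.2.** *Every separable normed space that is not complete contains a nonempty closed bounded convex set without support points.*

For such a set, (1.2) holds for every $F$ and so carries no information.

We determine exactly which hypothesis is needed. Let $\tilde A$ be the closure of $A$ in the completion of $X$, and let $\kappa\ge1$. Our main result, Theorem 3.2, shows that the implication in Theorem 1.1(ii) is valid for a convex set $A$ (for all $F,a,\tau,\delta$), with $\kappa\tau$ in its conclusion, if and only if

$$d(h,T(\tilde A,v))\le\kappa\limsup_{A\ni u\to v}d(h,T(A,u))\qquad\forall v\in\tilde A\setminus A,\ \forall h\in X. \tag{1.3}$$

This condition is vacuous for complete sets. Under (1.3) we in fact prove an estimate on the whole ball:

$$d(x,A)\le\gamma\Big(\frac{\|x-a\|}{\delta}\Big)\,\kappa\tau\, d(b,F(x))\qquad\forall x\in B(a,\delta), \tag{1.4}$$

where

$$\gamma(t):=\begin{cases}1,&0\le t\le\frac12,\\[2pt] \dfrac{(\sqrt2-\sqrt{1-t})^2}{t},&\frac12<t<1.\end{cases} \tag{1.5}$$

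Thus Theorem 1.1(ii) is strengthened for complete sets as well. We have $\gamma<2$, and $\gamma(t)$ cannot be lowered for any $t\in(0,1)$, even for polyhedra in a normed plane. Corollary 3.4 gives the corresponding exact conditions at a single point $a$.

Section 4 treats particular classes of sets. For example, if the solution set is closed and has nonempty relative interior, then the strong BCQ near a point characterizes metric subregularity there, up to a change of coefficient, in every normed space. In Section 5 we extend Theorem 1.2 from spaces to separable closed convex sets. We deduce that the strong BCQ criterion is valid for all closed solution sets inside a closed convex set $K$ if and only if $K$ is complete.

## 2. PRELIMINARIES

We write $\tilde X$ for the completion of $X$ and identify $\tilde X^*$ with $X^*$. For $A\subset X$, the closures of $A$ in $X$ and in $\tilde X$ are $\operatorname{cl}(A)$ and $\tilde A$. Open balls in $X$ and in $\tilde X$ are $B(a,r)$ and $\tilde B(a,r)$, and $B_X$ is the closed unit ball. The function $d_A:=d(\cdot,A)$ is defined on all of $\tilde X$, and $d(b,\emptyset)=+\infty$. The symbol $\overline{\operatorname{co}}^{\,*}$ denotes the $\sigma(X^*,\tilde X)$-closed convex hull.

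For a convex set $A$ and $u\in A$, the tangent cone $T(A,u)$ is the closure of $\mathbb R_+(A-u)$ in the ambient space. We put

$$N(A,u):=\{x^*\in X^*:\langle x^*,x-u\rangle\le0\ \ \forall x\in A\},\qquad N_1(A,u):=N(A,u)\cap B_{X^*}.$$

Note that $N(A,u)=N(\tilde A,u)$. The coderivative of a convex multifunction is given by

$$D^*F(u,b)(y^*):=\{x^*\in X^*:(x^*,-y^*)\in N(\operatorname{gph}(F),(u,b))\}.$$

We use Ekeland's variational principle and the subdifferential sum rule for convex functions, all but one of which are continuous at a common point of their domains. We also use the standard formulas

$$\partial d_A(u)=N_1(A,u),\qquad d(h,T(A,u))=\max\{\langle x^*,h\rangle:x^*\in N_1(A,u)\}, \tag{2.1}$$

valid for convex sets in any normed space (see [14]).

Let $A\subset X$ be convex and $\emptyset\ne U\subset A$. For $x\in\tilde X$ define

$$\rho_U(x):=\sup\{\langle x^*,x-u\rangle:u\in U,\ x^*\in N_1(A,u)\}=\sup_{u\in U}d(x-u,T(A,u)). \tag{2.2}$$

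This function is convex and 1-Lipschitz, and $0\le\rho_U\le d_A$. For $v\in\tilde A$ and $\varepsilon>0$, let

$$G_\varepsilon(v):=\bigcup_{u\in U}\{x^*\in N_1(A,u):\langle x^*,u-v\rangle\le\varepsilon\},\qquad M_U(v):=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}^{\,*}G_\varepsilon(v).$$

Thus $M_U(v)$ is generated by the normals at points of $U$ that almost support $\tilde A$ at $v$. It is convex and contains $0$.

The next lemma is a simple case of known formulas for the subdifferential of a supremum (cf. [6]).

**Lemma 2.1.** *For every $v\in\tilde A$, one has $\partial\rho_U(v)=M_U(v)$.*

*Proof.* Note that $\rho_U(v)=0$. Every $x^*\in G_\varepsilon(v)$ satisfies $\langle x^*,x-v\rangle\le\rho_U(x)+\varepsilon$ for all $x\in\tilde X$. This inequality passes to the weak\* closed convex hull, so $M_U(v)\subset\partial\rho_U(v)$.

Conversely, let $z^*\in\partial\rho_U(v)$, $\varepsilon>0$ and $h\in\tilde X$ with $\|h\|\le\varepsilon$. In the supremum defining $\rho_U(v+h)$, a pair $(u,x^*)$ with $\langle x^*,u-v\rangle>\varepsilon$ contributes a negative number. Any other pair contributes at most $\langle x^*,h\rangle$, since $\langle x^*,v-u\rangle\le0$. Therefore

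$$\langle z^*,h\rangle\le\rho_U(v+h)\le\sup\{\langle x^*,h\rangle:x^*\in G_\varepsilon(v)\}.$$

By homogeneity and separation, $z^*\in\overline{\operatorname{co}}^{\,*}G_\varepsilon(v)$. $\square$

Put $f_U:=\rho_U+d_A^2$ and define $F_U:X\to2^{\mathbb R}$ by

$$F_U(x):=\begin{cases}(0,+\infty),&x\in\operatorname{cl}(A)\setminus A,\\ [f_U(x),+\infty),&\text{otherwise}.\end{cases}$$

**Lemma 2.2.** (i) *If $F$ is convex, $A\subset F^{-1}(b)$ and (1.2) holds, then $\rho_U(x)\le\tau d(b,F(x))$ for all $x\in X$.*

(ii) *The multifunction $F_U$ is convex, and it is closed if $A$ is closed. Moreover, $F_U^{-1}(0)=A$, $d(0,F_U(x))=f_U(x)$ for $x\in X$, and $F_U$ satisfies the $1$-strong BCQ for $A$ on $U$, with $b=0$.*

*Proof.* (i) Let $u\in U$ and $x^*\in N_1(A,u)$. By (1.2), there is $y^*\in B_{Y^*}$ such that

$$\langle x^*,x-u\rangle\le\tau\langle y^*,y-b\rangle\le\tau\|y-b\|\qquad\forall (x,y)\in\operatorname{gph}(F).$$

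Take the infimum over $y\in F(x)$ and then the supremum over $(u,x^*)$.

(ii) On $X$, the function $f_U$ is continuous, convex and nonnegative, with zero set $\operatorname{cl}(A)$. The graph of $F_U$ is obtained from its epigraph by replacing the face $\operatorname{cl}(A)\times\{0\}$ with the convex subset $A\times\{0\}$. This gives all assertions but the last. If $u\in U$ and $x^*\in N_1(A,u)$, then $\langle x^*,x-u\rangle\le f_U(x)\le y$ for all $(x,y)\in\operatorname{gph}(F_U)$. Hence $x^*\in D^*F_U(u,0)(1)$. $\square$

The next lemma takes the place of the approximate projection lemma of [17], Lemma 2.3. As in that paper, the proof uses Ekeland's principle. Here the approximate projection is also constrained to a ball, and we estimate the multiplier of this constraint.

**Lemma 2.3.** *Let $C$ be a closed convex subset of a Banach space $Z$, let $a\in C$, and let $x\in Z$ satisfy $\|x-a\|<\delta$. Put*

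$$R:=\sup\{\langle x^*,x-v\rangle:v\in C,\ \|v-a\|<\delta,\ x^*\in N_1(C,v)\}.$$

*Then $d(x,C)\le\gamma(\|x-a\|/\delta)R$. If $Z$ is a Hilbert space, then $d(x,C)\le R$.*

*Proof.* We may assume that $a=0$ and $d:=d(x,C)>0$. Let $r:=\|x\|$, $s\in(r,\delta)$ and $\varepsilon\in(0,1)$. By Ekeland's principle, there is $v\in C\cap sB_Z$ which minimizes $\|x-\cdot\|+\varepsilon\|\cdot-v\|$ over $C\cap sB_Z$. Since $0\in C\cap\operatorname{int}(sB_Z)$, the sum rule gives $z^*\in Z^*$, $n^*\in N(C,v)$ and $m^*\in N(sB_Z,v)$ with

$$\|z^*\|=1,\qquad\langle z^*,x-v\rangle=\|x-v\|\ge d,\qquad\|z^*-n^*-m^*\|\le\varepsilon.$$

Let $\mu:=\|m^*\|$. Then $\langle m^*,v\rangle=\mu s$. Also $\langle n^*,v\rangle\ge0$, because $0\in C$. Hence

$$\mu s\le\langle z^*,v\rangle+\varepsilon s\le r-d+\varepsilon s.$$

Since $\langle m^*,v-x\rangle\ge\mu(s-r)$, we also have

$$(1-\varepsilon)d+\mu(s-r)\le\langle n^*,x-v\rangle\le\|n^*\|R\le(1+\mu+\varepsilon)R.$$

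Let $\varepsilon\to0$ and $s\to\delta$. The numbers $\mu$ remain bounded, and a cluster point, again denoted by $\mu$, satisfies

$$d\le r-\mu\delta,\qquad d+\mu(\delta-r)\le(1+\mu)R.$$

With $t:=r/\delta$, it follows that $0\le\mu<t$ and

$$(1+\mu)\frac Rd\ge1+\frac{\mu(1-t)}{t-\mu}=\frac{t(1-\mu)}{t-\mu}.$$

Thus $d\le q_t(\mu)R$, where

$$q_t(\mu):=\frac{(t-\mu)(1+\mu)}{t(1-\mu)}=\frac1t\Big(3-t-(1-\mu)-\frac{2(1-t)}{1-\mu}\Big). \tag{2.3}$$

The maximum of $q_t$ on $[0,t)$ is attained at

$$\mu_t:=\max\{0,\,1-\sqrt{2(1-t)}\} \tag{2.4}$$

and equals $\gamma(t)$. This proves the first assertion.

In a Hilbert space, the projection $v$ of $x$ onto $C$ satisfies $\|v\|\le\|x\|$ and $(x-v)/d\in N_1(C,v)$. Hence $R\ge d$. $\square$

Since $t-\mu\le t(1-\mu)$, formula (2.3) also gives $\gamma(t)\le1+\mu_t<2$.

## 3. THE MAIN RESULTS

In this section $A$ is an arbitrary nonempty convex subset of $X$. We first allow the strong BCQ to be imposed on any nonempty set $U\subset A$.

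**Theorem 3.1.** *Let $a\in A$, $\kappa\ge1$ and $r>0$, and consider the condition*

$$N_1(\tilde A,v)\subset\kappa M_U(v)\qquad\forall v\in\tilde A\cap\tilde B(a,r). \tag{3.1}$$

(i) *If (3.1) holds, then every convex $F$ with $A\subset F^{-1}(b)$ that satisfies (1.2) also satisfies*

$$d(x,A)\le\gamma\Big(\frac{\|x-a\|}{r}\Big)\kappa\tau\,d(b,F(x))\qquad\forall x\in B(a,r).$$

*If $X$ is an inner product space, the factor $\gamma$ can be omitted.*

(ii) *If $d(x,A)\le\kappa\, d(0,F_U(x))$ for all $x\in B(a,r)$, then (3.1) holds.*

*Proof.* (i) Let $x\in B(a,r)$, $v\in\tilde A\cap\tilde B(a,r)$ and $x^*\in N_1(\tilde A,v)$. By (3.1) and Lemmas 2.1 and 2.2,

$$\langle x^*,x-v\rangle\le\kappa\rho_U(x)\le\kappa\tau\,d(b,F(x)).$$

Now apply Lemma 2.3 with $Z=\tilde X$, $C=\tilde A$ and $\delta=r$.

(ii) By continuity, $d_A\le\kappa f_U$ on $\tilde B(a,r)$. Let $v\in\tilde A\cap\tilde B(a,r)$. Both functions are convex and vanish at $v$, and $d_A^2$ has derivative $0$ at $v$. Hence

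$$N_1(\tilde A,v)=\partial d_A(v)\subset\kappa\,\partial f_U(v)=\kappa\,\partial\rho_U(v)=\kappa M_U(v).\qquad\square$$

**Remark.** The inclusion in (3.1) is automatic when $v\in U$. Suppose next that $A$ agrees on $B(a,r)$ with a convex cone with vertex $a$. Then any normal $x^*$ to $\tilde A$ at a point $v\in\tilde A\cap\tilde B(a,r)$ belongs to $N(A,a)$ and satisfies $\langle x^*,a-v\rangle=0$. So (3.1) holds with $U=\{a\}$ and $\kappa=1$, and Theorem 3.1 contains [17], Theorem 3.5.

We can now identify the exact substitute for completeness.

**Theorem 3.2.** *Let $A$ be a nonempty convex subset of a normed space $X$, and let $\kappa\in[1,+\infty)$. The following statements are equivalent.*

(i) *Condition (1.3) holds.*

(ii) *Let $F$ be any convex multifunction from $X$ to a normed space with $A\subset F^{-1}(b)$, and let $a\in A$ and $\tau,\delta>0$. If $F$ satisfies the $\tau$-strong BCQ for $A$ on $A\cap B(a,\delta)$, then (1.4) holds.*

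(iii) *Let $F:X\to2^{\mathbb R}$ be any convex multifunction with $F^{-1}(0)=A$, and let $a\in A$ and $\delta>0$. If $F$ satisfies the $1$-strong BCQ for $A$ on $A\cap B(a,\delta)$, with $b=0$, then $d(x,A)\le\kappa\, d(0,F(x))$ for all $x\in B(a,\delta/2)$.*

*Proof.* (i)$\Rightarrow$(ii). Let $U:=A\cap B(a,\delta)$. By Theorem 3.1(i), it suffices to verify (3.1) with $r=\delta$. Only points $v\in(\tilde A\setminus A)\cap\tilde B(a,\delta)$ need attention. Fix such a point, and let $x^*\in N_1(\tilde A,v)$ and $h\in X$.

Every $u\in A$ close enough to $v$ lies in $U$, and then $d(h,T(A,u))\le\rho_U(u+h)$ by (2.2). So (2.1), (1.3) and the continuity of $\rho_U$ give

$$\langle x^*,h\rangle\le d(h,T(\tilde A,v))\le\kappa\rho_U(v+h).$$

By density this holds for all $h\in\tilde X$. Hence $x^*\in\kappa\,\partial\rho_U(v)=\kappa M_U(v)$.

(ii)$\Rightarrow$(iii). This holds because $\gamma=1$ on $[0,1/2]$.

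(iii)$\Rightarrow$(i). Let $v\in\tilde A\setminus A$ and $\delta>0$. Choose $a\in A$ with $\|a-v\|<\delta/2$, and put $U:=A\cap B(a,\delta)$. By Lemma 2.2(ii), statement (iii) applies to $F_U$. Theorem 3.1(ii), with $r=\delta/2$, then yields

$$N_1(\tilde A,v)\subset\kappa M_U(v)\subset\kappa\,\overline{\operatorname{co}}^{\,*}\bigcup_{u\in U}N_1(A,u).$$

Passing to support functions and using (2.1), we obtain

$$d(h,T(\tilde A,v))\le\kappa\sup\{d(h,T(A,u)):u\in A,\ \|u-v\|<2\delta\}\qquad\forall h\in X.$$

Letting $\delta\to0$ gives (1.3). $\square$

In particular, if (1.3) holds and (1.2) holds with $U=A$, then taking $\delta$ large gives $d(x,A)\le\kappa\tau d(b,F(x))$ for all $x\in X$.

**Example 3.3.** (a) *The factor $\gamma$ is optimal.* Let $X=\mathbb R^2$ with the maximum norm, $a=0$ and $\delta=1$. Fix $t\in(0,1)$, take $\mu=\mu_t$ from (2.4), and put

$$A:=\{\xi:\xi_2\le\mu\xi_1,\ \xi_2\le\mu\},\qquad f(\xi):=\frac{\max\{\xi_2-\mu\xi_1,0\}}{1+\mu}.$$

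The set $A$ is complete, so (1.3) holds with $\kappa=1$. At each boundary point $u$ of $A$ in $B(0,1)$, the set $N_1(A,u)$ is the segment joining $0$ to $(-\mu,1)/(1+\mu)$. Hence, for $\varepsilon>0$, the closed convex multifunction

$$F(\xi):=[f(\xi)+\varepsilon d_A(\xi),+\infty)$$

has $F^{-1}(0)=A$ and satisfies the $1$-strong BCQ for $A$ on $A\cap B(0,1)$. At $x=(t,t)$ we have

$$\|x\|=t,\qquad d(x,A)\ge t-\mu,\qquad f(x)=\frac{t(1-\mu)}{1+\mu}.$$

So the limit of $d(x,A)/d(0,F(x))$ as $\varepsilon\to0$ is at least $q_t(\mu_t)=\gamma(t)$.

(b) *The radius $\delta$ cannot be increased, whatever finite factor is allowed.* Take $X=\mathbb R$, $A=[-1,1]$, $a=0$, $\delta=1$ and $F(x)=[\varepsilon d_A(x),+\infty)$. The $1$-strong BCQ holds trivially on $(-1,1)$, while $d(x,A)/d(0,F(x))=1/\varepsilon$ for $|x|>1$.

(c) *Every $\kappa>1$ occurs as the least constant in (1.3).* In the Euclidean plane, let $A=\{\xi:\xi_2\ge m|\xi_1|\}\setminus\{0\}$ with $m>0$. The unit normals at points of $A$ are $n_\pm=(\pm m,-1)/\sqrt{1+m^2}$. Condition (1.3) means that $N_1(\tilde A,0)\subset\kappa\operatorname{co}\{0,n_+,n_-\}$. This holds exactly when $\kappa\ge\sqrt{1+m^2}$.

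Theorem 3.2 concerns all points of $A$ at once. We next fix $a\in A$. For a convex $F$ with $F^{-1}(b)=A$, define

- $\operatorname{sr}(F,a)$ as the infimum of all $\tau>0$ for which (1.1) holds;
- $\operatorname{bcq}(F,a)$ as the infimum of all $\tau>0$ for which (1.2) holds with $U=A\cap B(a,\delta)$ for some $\delta>0$.

For $\delta>0$, let $\kappa_\delta(A,a)$ be the infimum of all $\kappa\ge1$ for which (3.1) holds with $U=A\cap B(a,\delta)$ and some $r>0$. This number does not depend on $F$. In all three definitions, $\inf\emptyset=+\infty$.

**Corollary 3.4.** *Let $\mathcal F$ be the class of all convex generalized equations (GE) on $X$ with solution set $A$.*

(i) *The equivalence $\operatorname{sr}(F,a)<+\infty\Leftrightarrow\operatorname{bcq}(F,a)<+\infty$ holds throughout $\mathcal F$ if and only if $\kappa_\delta(A,a)<+\infty$ for every $\delta>0$.*

(ii) *Let $\kappa\in[1,+\infty)$. The inequalities*

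$$\operatorname{bcq}(F,a)\le\operatorname{sr}(F,a)\le\kappa\operatorname{bcq}(F,a)$$

*hold throughout $\mathcal F$ if and only if $\kappa_\delta(A,a)\le\kappa$ for every $\delta>0$.*

*Proof.* Theorem 1.1(i) always gives $\operatorname{bcq}(F,a)\le\operatorname{sr}(F,a)$. If (1.2) holds with $U=A\cap B(a,\delta)$, then Theorem 3.1(i) gives $\operatorname{sr}(F,a)\le\kappa_\delta(A,a)\tau$. This proves both sufficiency assertions.

For necessity, fix $\delta>0$ and let $U=A\cap B(a,\delta)$. By Lemma 2.2, the equation $0\in F_U(x)$ belongs to $\mathcal F$ and $\operatorname{bcq}(F_U,a)\le1$. By Theorem 3.1(ii), $\kappa_\delta(A,a)\le\max\{1,\operatorname{sr}(F_U,a)\}$. Both necessity assertions follow. $\square$

## 4. APPLICATION TO PARTICULAR SOLUTION SETS

We first relate the case $\kappa=1$ to a density property of the kind that Brøndsted and Rockafellar [3] established in Banach spaces.

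**Proposition 4.1.** *For a nonempty convex set $A\subset X$, the following statements are equivalent.*

(i) *For all $v\in\tilde A$ and $x^*\in N(\tilde A,v)$, there are $u_n\in A$ and $x_n^*\in N(A,u_n)$ with $\|u_n-v\|\to0$ and $\|x_n^*-x^*\|\to0$.*

(ii) *Condition (1.3) holds with $\kappa=1$ for every equivalent norm on $X$.*

*If $X$ is an inner product space, these statements are also equivalent to (1.3) with $\kappa=1$ for the given norm.*

*Proof.* Assume (i), which is unaffected by equivalent renorming. For $x^*\in N_1(\tilde A,v)$ and $h\in X$, let $n\to\infty$ in

$$\langle x_n^*,h\rangle\le\|x_n^*\|\,d(h,T(A,u_n)).$$

Taking the supremum over $x^*$ gives (1.3) with $\kappa=1$.

Assume (ii). It is enough to consider $v\notin A$ and $\|x^*\|=1$. Choose $h\in X$ with $\langle x^*,h\rangle=1$ and $\|h\|\le2$, and put

$$|x|:=\max\{|\langle x^*,x\rangle|,\ \|x\|/4\}.$$

The dual unit ball of this equivalent norm is $D:=\operatorname{co}(\{x^*,-x^*\}\cup\frac14B_{X^*})$, and $|h|=1$. By (1.3) and (2.1) for this norm, there are $u_n\in A$ with $u_n\to v$, and $x_n^*\in N(A,u_n)\cap D$ with $\langle x_n^*,h\rangle\to1$. Write

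$$x_n^*=\alpha_nx^*+(1-\alpha_n)w_n^*,\qquad\alpha_n\in[0,1],\quad w_n^*\in\operatorname{co}(\{-x^*\}\cup\tfrac14B_{X^*}).$$

Since $\langle w_n^*,h\rangle\le1/2$, we get $\alpha_n\to1$. Hence $x_n^*\to x^*$, and (i) holds.

Finally, let $X$ be an inner product space in which (1.3) holds with $\kappa=1$. Both sides of (1.3) are Lipschitz in $h$, so the inequality extends to $h\in\tilde X$. Take for $h$ the vector representing the unit normal $x^*$. We obtain $u_n\to v$ and $x_n^*\in N_1(A,u_n)$ with $\langle x_n^*,h\rangle\to1$. Then $\|x_n^*-x^*\|^2\le2-2\langle x_n^*,h\rangle\to0$. $\square$

**Remark.** The classical nearest point argument (cf. [4]) shows that (1.3) holds with $\kappa=1$ whenever the points having a nearest point in $A$ are dense in $X$. Indeed, if $x\in B(a,\delta/2)$ has a nearest point, that point lies in $U=A\cap B(a,\delta)$, and separation gives $\rho_U(x)=d_A(x)$. By continuity this equality holds on all of $B(a,\delta/2)$, and Lemma 2.2(i) gives statement (iii) of Theorem 3.2. An example is the noncomplete set $\{x\in C[0,1]:0\le x\le1\}$ with an $L^p$ norm, $1\le p<\infty$.

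Now let $L$ be the closed affine hull of $A$ in $X$, and let $\operatorname{rbd}(A)$ be the boundary of $A$ in $L$. Suppose that $A$ has nonempty relative interior, that is,

$$B(c,\eta)\cap L\subset A\quad\text{for some } c\in A\text{ and }\eta>0. \tag{4.1}$$

Every nonempty finite-dimensional convex set has this property. Under (4.1), the condition in Corollary 3.4(i) reduces to an equality of sets.

**Proposition 4.2.** *Let $A$ be a convex set satisfying (4.1). Let $a\in A$, $\delta>0$ and $U:=A\cap B(a,\delta)$. Then $\kappa_\delta(A,a)<+\infty$ if and only if*

$$\bigcap_{u\in U}(u+T(A,u))\ \text{ and }\ \operatorname{cl}(A)\ \text{ coincide in a neighborhood of } a. \tag{4.2}$$

*In that case $\kappa_\delta(A,a)\le1+2\|a-c\|/\eta$. Moreover, (4.2) holds whenever $A\cap\operatorname{rbd}(A)$ is dense in $\operatorname{rbd}(A)$, and in particular whenever $A$ is closed in $X$.*

For $U=A$, the intersection in (4.2) is the portable hull studied by Voisei [12]. The sufficiency proof uses Robinson's Slater point argument [11].

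*Proof.* By (2.2), the intersection in (4.2) is $H:=\{x\in X:\rho_U(x)=0\}$. Since $T(A,a)\subset L-a$, we have

$$d(x,L)\le\rho_U(x)\qquad\forall x\in X. \tag{4.3}$$

Thus $\operatorname{cl}(A)\subset H\subset L$.

Suppose that $\kappa_\delta(A,a)<+\infty$. Theorem 3.1(i), applied to $F_U$, gives $\kappa\ge1$ such that $d_A\le\kappa(\rho_U+d_A^2)$ near $a$. A point $x\in H$ close to $a$ has $d_A(x)<1/\kappa$, and so $d_A(x)=0$. This proves (4.2).

Conversely, assume (4.2). Let $x\in L$ and put

$$\rho:=\rho_U(x),\qquad z:=\frac{\eta x+\rho c}{\eta+\rho}.$$

Take $u\in U$ and $x^*\in N_1(A,u)$, and let $\alpha$ be the norm of the restriction of $x^*$ to $L-c$. A norm-preserving extension of this restriction still belongs to $N(A,u)$. Hence $\langle x^*,x-u\rangle\le\alpha\rho$. By (4.1), $\langle x^*,c-u\rangle\le-\alpha\eta$. It follows that $\langle x^*,z-u\rangle\le0$, and so $z\in H$.

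We have $\|x-z\|\le\rho\|x-c\|/\eta$ and $\rho\le\|x-a\|$. Thus $z\to a$ as $x\to a$. By (4.2), for each $\lambda>\|a-c\|/\eta$,

$$d_A(x)\le\lambda\rho_U(x)\quad\text{for all } x\in L\text{ close to } a.$$

For $x\in X$ and $\varepsilon\in(0,1)$, use (4.3) to choose $y\in L$ with $\|x-y\|\le(1+\varepsilon)\rho_U(x)$. Then $\|y-a\|\le3\|x-a\|$ and $\rho_U(y)\le(2+\varepsilon)\rho_U(x)$. Applying the last estimate to $y$ and letting $\varepsilon\to0$, we get $d_A(x)\le(1+2\lambda)\rho_U(x)$ for all $x\in X$ close to $a$. Theorem 3.1(ii) now gives the asserted bound on $\kappa_\delta(A,a)$.

Finally, suppose that $A\cap\operatorname{rbd}(A)$ is dense in $\operatorname{rbd}(A)$. Let $p$ be the Minkowski functional of $A-c$ on $L-c$, which is $(1/\eta)$-Lipschitz. For $x\in L\setminus\operatorname{cl}(A)$, put

$$k:=p(x-c)-1\in\Big(0,\frac{\|x-a\|}{\eta}\Big],\qquad w:=c+\frac{x-c}{1+k}\in\operatorname{rbd}(A).$$

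If $x$ is close enough to $a$, then $w\in B(a,\delta)$. Choose $u\in U\cap\operatorname{rbd}(A)$ with $(1+k)\|w-u\|<k\eta$. Separation in $L$, the Hahn–Banach theorem and (4.1) give $x^*\in N_1(A,u)$ with $\langle x^*,u-c\rangle\ge\eta$. Since

$$x-u=k(u-c)+(1+k)(w-u),$$

we obtain $\langle x^*,x-u\rangle>0$. Hence $x\notin H$, and (4.2) follows. $\square$

Combining Proposition 4.2 with Corollary 3.4 gives the following result.

**Corollary 4.3.** *Let $F$ be a convex multifunction between normed spaces. Suppose that $A=F^{-1}(b)$ is closed and satisfies (4.1). Then*

$$\operatorname{bcq}(F,a)\le\operatorname{sr}(F,a)\le\Big(1+\frac{2\|a-c\|}{\eta}\Big)\operatorname{bcq}(F,a)\qquad\forall a\in A.$$

## 5. ERROR BOUNDS FOR CONVEX INEQUALITIES AND COMPLETENESS

We have seen that the strong BCQ criterion is valid for many noncomplete sets. We now show that it cannot be valid for all closed convex subsets of a noncomplete closed convex set.

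The key is the following theorem, whose case $K=X$ yields Theorem 1.2. Working with a convex set in the completion whose support points avoid $X$ is an idea from the study of supportless sets [1, 5]. Inside a prescribed set $K$, the normals inherited from $K$ cannot be avoided. We show that all other normals can be.

**Theorem 5.1.** *Let $K$ be a separable closed convex subset of a normed space $X$. Suppose that $K$ is not complete, and let $a\in K$. Then there is a closed, totally bounded, convex set $A$ with $a\in A\subset K$ such that $K\setminus A$ is dense in $K$ and*

$$N(A,u)=N(K,u)\qquad\forall u\in A. \tag{5.1}$$

*Proof.* Since $\tilde K\cap X=K\ne\tilde K$, there is $v\in\tilde K\setminus X$. The set

$$P:=\{x+\lambda v:x\in X,\ \lambda>0\}$$

is convex and disjoint from $X$. It contains $(1-t)x+tp$ whenever $x\in X$, $p\in P$ and $0<t\le1$. In particular, $\tilde K\cap P$ is dense in $\tilde K$. Fix a sequence $\{p_j\}_{j\ge1}$ in $\tilde K\cap P$ that is dense in $\tilde K$. Fix also pairs $(i(n),j(n))$, $n\ge1$, with $0\le i(n)<n$, such that every pair of integers $(i,j)$ with $i\ge0$ and $j\ge1$ occurs infinitely often.

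*Step 1: construction.* We define points $w_n\in\tilde K\cap(X\cup P)$ inductively, starting with $w_0:=a$. Write $Q_n:=\operatorname{co}\{w_0,\dots,w_n\}$.

The set $K$ is infinite-dimensional, since it is closed and not complete. So once $Q_n$ is known, we can choose $b_n\in K\setminus\operatorname{aff}(Q_n)$. Moving $b_n$ towards $a$, we may assume that $\|b_n-a\|\le1$. Put

$$\beta_n:=2^{-n}d(b_n,\operatorname{aff}(Q_n))\in(0,2^{-n}].$$

At stage $n\ge1$, let $i=i(n)$ and $j=j(n)$. We choose $z_n\in Q_{n-1}$ and $w_n$ so that

$$\|w_n-z_n\|\le4^{-n}\min_{k<n}\beta_k\le4^{-n}, \tag{5.2}$$

according to the following rules.

(a) If $w_i\in X$, let $z_n:=w_i$ and $w_n:=(1-t_n)w_i+t_np_j$, where $t_n\in(0,1)$ is small enough for (5.2). Then $w_n\in\tilde K\cap P$.

(b) If $w_i\in P$, let $z_n:=(1-2^{-n})w_i+2^{-n}a$, and choose $w_n\in K$ satisfying (5.2).

Let $C$ be the closure of $\bigcup_nQ_n$ in $\tilde X$, and put $A:=C\cap X$. Every point of $Q_m$ is within $\|w_m-z_m\|$ of $Q_{m-1}$. Summing (5.2) over $m>n$ gives

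$$d(x,Q_n)\le\beta_n/3\qquad\forall x\in C,\ \forall n\ge0. \tag{5.3}$$

Hence $C$ is compact. So $A$ is a closed, totally bounded, convex subset of $K$ containing $a$.

If $w_i\in P$, then the points $w_n$ with $i(n)=i$ belong to $A$ and converge to $w_i$, by rule (b). Thus every $w_i$ lies in $\tilde A$, and $\tilde A=C$.

*Step 2: $K\setminus A$ is dense in $K$.* Let $u\in A$, and take $y_n\in Q_n$ with $y_n\to u$. The points $y_n+2^{-n}(b_n-y_n)$ lie in $\tilde K$ and converge to $u$. The $n$-th point is at distance $\beta_n$ from $\operatorname{aff}(Q_n)$, so it is not in $C$, by (5.3). Since $C$ is closed and $K$ is dense in $\tilde K$, it follows that $u$ is a limit of points of $K\setminus A$.

*Step 3: proof of (5.1).* Clearly $N(K,u)\subset N(A,u)$. Suppose that $u\in A$ and that $x^*\in N(A,u)\setminus N(K,u)$ has norm one. The affine function

$$g(x):=\langle x^*,u-x\rangle$$

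is nonnegative on $C=\tilde A$ and vanishes at $u$. Also $g(p_j)<0$ for some $j$.

If $w_i\in X$, choose $n$ with $(i(n),j(n))=(i,j)$. Rule (a) gives $0\le g(w_n)=(1-t_n)g(w_i)+t_ng(p_j)$. Therefore

$$g(w_i)>0\quad\text{whenever } w_i\in X. \tag{5.4}$$

In particular, $g(a)>0$. If $n\ge1$ and $w_n\in X$, then $w_n$ was produced by rule (b), so $g(w_n)\ge2^{-n}g(a)-4^{-n}$. Using this for large $n$, and (5.4) for the finitely many remaining indices, we find $\sigma\in(0,g(a)]$ such that

$$g(w_n)\ge\sigma2^{-n}\quad\text{whenever } w_n\in X.$$

Under either rule, it follows that $g(z_n)\ge\sigma2^{-n}$ for all $n\ge1$. By (5.2),

$$\|w_n-z_n\|\le\eta_n\,g(z_n),\qquad\text{where }\eta_n:=2^{-n}/\sigma. \tag{5.5}$$

Choose $m$ such that $\eta_n\le1/2$ for all $n>m$. Put $L_m:=1$, and $L_n:=L_{n-1}/(1-\eta_n)$ for $n>m$. We claim that

$$d(x,Q_m)\le(L_n-1)\,g(x)\qquad\forall x\in Q_n,\ \forall n\ge m. \tag{5.6}$$

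This is trivial for $n=m$. Suppose that it holds for $n-1$. The function $d(\cdot,Q_m)$ is convex, $g$ is affine and nonnegative on $Q_n$, and $L_n\ge L_{n-1}$. So it suffices to check (5.6) at $x=w_n$. By (5.5), $g(w_n)\ge(1-\eta_n)g(z_n)$, and hence

$$d(w_n,Q_m)\le(L_{n-1}-1+\eta_n)\,g(z_n)\le\frac{L_{n-1}-1+\eta_n}{1-\eta_n}\,g(w_n)=(L_n-1)\,g(w_n).$$

This proves (5.6).

Since $\sum_n\eta_n<+\infty$, the number $L_\infty:=\sup_nL_n$ is finite. By continuity, $d(x,Q_m)\le L_\infty g(x)$ for all $x\in C$. As $g(u)=0$, we conclude that $u\in Q_m$. Thus $u$ is a convex combination of points $w_i$ with $g(w_i)=0$. By (5.4), all these points lie in the convex set $P$. So $u\in P$, which contradicts $u\in X$. $\square$

**Theorem 5.2.** *For a nonempty closed convex subset $K$ of a normed space $X$, the following statements are equivalent.*

(i) *$K$ is complete.*

(ii) *Whenever $F$ is convex, $F^{-1}(b)$ is a closed subset of $K$, $a\in F^{-1}(b)$ and $\operatorname{bcq}(F,a)<+\infty$, the equation (GE) is metrically subregular at $a$.*

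*If $K$ is not complete, there is a convex 1-Lipschitz function $f:X\to[0,+\infty)$, with nonempty zero set $A\subset K$, such that for all $u\in A$ and all $q>0$,*

$$\partial f(u)=N(A,u)\cap B_{X^*}\qquad\text{and}\qquad\liminf_{X\setminus A\ni x\to u}\frac{f(x)}{d(x,A)^q}=0. \tag{5.7}$$

*Proof.* Closed subsets of a complete set are complete, so (i) implies (ii) by Theorem 1.1.

Suppose that $K$ is not complete. Let $K_0\subset K$ be the closed convex hull in $X$ of a nonconvergent Cauchy sequence in $K$. Then $K_0$ is separable and not complete. Let $A\subset K_0$ be given by Theorem 5.1. Put

$$\psi(t):=\int_0^te^{-1/s}\,ds,\qquad f(x):=\max\{d(x,K_0),\ \psi(d(x,A))\}.$$

The function $\psi$ is increasing, convex and 1-Lipschitz on $[0,+\infty)$, and $0<\psi(t)\le te^{-1/t}$ for $t>0$. Hence $f$ is convex and 1-Lipschitz, its zero set is $A$, and $d_{K_0}\le f\le d_A$. For $u\in A$, (2.1) therefore gives

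$$N_1(K_0,u)\subset\partial f(u)\subset N_1(A,u).$$

The outer sets are equal by (5.1), which proves the first relation in (5.7). The second follows because $f=\psi\circ d_A$ on $K_0$, and $u$ is a limit of points of $K_0\setminus A$.

Now let $F(x):=[f(x),+\infty)$ and $b=0$. Since $D^*F(u,0)(1)=\partial f(u)$, the multifunction $F$ satisfies the $1$-strong BCQ for $A$ on all of $A$. By (5.7) with $q=1$, it is metrically subregular at no point of $A$. So (ii) fails. $\square$

**Remark.** With $f$ and $A$ as in Theorem 5.2, consider the closed convex multifunctions $x\mapsto[d_A(x),+\infty)$ and $x\mapsto[f(x),+\infty)$. For $b=0$ they have the same solution set, and by (5.7) their graphs have the same normal and tangent cones at every point of $A\times\{0\}$. The first satisfies the inequality in (1.1) on all of $X$ with $\tau=1$. The second has no Hölder error bound at any solution. Hence, in a normed space that is not complete, no condition involving only the solution set and the tangent derivatives and coderivatives at solutions can characterize metric subregularity for all closed convex multifunctions.
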